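# A (7/4 + ε)-approximation for unitary (0,1,2)-survivable network design with multiple edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of a cheapest network that provides $r(s,t)\in\{0,1,2\}$ edge-disjoint paths for each pair of nodes $s,t$, when several copies of an edge may be bought. We assume that the requirements are unitary, that is, the pairs with a positive requirement form a connected graph. This covers the classical model with node connectivity types 0, 1 and 2. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm with ratio $7/4+\varepsilon$, improving on the ratio 2 of iterative rounding. For node types on a complete graph with metric costs and at least three nodes of type 2, the same ratio holds without multiple edges, and also for node-disjoint paths.

*Keywords:* Survivable network; Approximation algorithm; Steiner tree; Local search; $T$-join

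## 1. Introduction

Let $G=(V,E)$ be a connected graph with costs $c\in\mathbb{Z}_+^E$ and a requirement $r(s,t)\in\{0,1,2\}$ for each pair of nodes. A *network* is a multiset of edges of $G$, each copy being paid for. It is *survivable* if it contains $r(s,t)$ edge-disjoint $st$-paths for all $s,t$. The *(0,1,2)-survivable network design problem* asks for a cheapest survivable network.

The nodes that occur in a pair with positive requirement are the *terminals*, and their set is denoted by $R$. The requirements are *unitary* [2] if these pairs form a connected graph on $R$. The main example is

$$r(s,t)=\min\{r(s),r(t)\},\qquad r\in\{0,1,2\}^V. \tag{1.1}$$

Model (1.1) comes from the planning of fiber networks, where type 2 marks an office that must survive a cable failure, type 1 an ordinary office, and type 0 an optional site [15,20]. It contains the Steiner tree problem and is therefore NP-hard.

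In this paper we approximate the problem within $7/4+\varepsilon$ for all unitary requirements in $\{0,1,2\}$. To our knowledge, the best published ratio is the ratio 2 of Jain [17], even for (1.1).

Suppose that an optimal network spends $a$ on edges that lie on cycles and $b$ on bridges. We first compute a tree on the terminals of cost at most $(1+\varepsilon)(a+\frac32 b)$, so that almost nothing is lost on the cycles. We then make this tree survivable by one or two rounds of parity correction. Up to the factor $1+\varepsilon$, the two resulting networks cost at most $\frac53a+2b$ and $\frac{16}9a+\frac53b$. The smaller of these numbers is at most $\frac74(a+b)$.

Goemans and Bertsimas [11] and Balakrishnan et al. [2] analysed heuristics built from trees and matchings. Boyd and Cameron [7] gave a bound that depends on the ratio between the largest and smallest positive types. Borradaile and Klein [6] obtained an approximation scheme for (1.1) in planar graphs. Ratios below 2 are known when all terminals have the same type: $\ln 4+\varepsilon$ for type 1 [8], and $3/2$ or slightly less for type 2 [10,11,18]. On the polyhedral side, Kerivin and Mahjoub [19] separated the partition inequalities in polynomial time for types in $\{1,2\}$. With optional sites that separation problem is NP-hard [14], and our algorithm does not use this relaxation.

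Section 2 represents a connected network by a tree of walks. Section 3 uses this representation to analyse a Steiner tree algorithm. Section 4 treats the bridges of the tree and proves the main result.

## 2. Skeletons

Since copies are allowed, an edge may be replaced by a shortest path between its ends. We thus assume that $G$ is complete and that $c$ satisfies the triangle inequality. We put $c(v,v)=0$, ignore loops, and suppose $|R|\geqslant2$. The set of edges with exactly one end in $S\subseteq V$ is denoted by $\delta(S)$.

A *bridge* of a network $H$ is an edge that lies on no cycle of $H$, where two parallel edges count as a cycle. Let $b(H)$ be the cost of the bridges and $a(H)$ the cost of the other edges. A single node is regarded as 2-edge connected.

The following lemma is a form of the known 1-tree bound for 2-edge connected graphs (see [11]). We include a proof.

**Lemma 2.1.** *Let $X$ be a 2-edge connected multigraph with nonnegative edge lengths, and let $d$ be its shortest path distance. Let $q$ be a node and $Z$ a nonempty set of nodes of $X$. If $\operatorname{mst}(Z)$ is the minimum $d$-length of a spanning tree on $Z$, then $\operatorname{mst}(Z)+2d(q,Z)$ is at most the total length of $X$.*

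**Proof.** For $\tau\geqslant0$, join two nodes of $Z$ when their distance is at most $2\tau$, and let $Z_1,\dots,Z_{p(\tau)}$ be the resulting components. By Kruskal's algorithm,

$$\operatorname{mst}(Z)=2\int_0^\infty(p(\tau)-1)\,d\tau .$$

The sets $V_i=\{v: d(v,Z_i)\leqslant\tau\}$ are nonempty and pairwise disjoint. They are proper subsets of the node set if $p(\tau)\geqslant2$ or $\tau<d(q,Z)$. Hence $\sum_i|\delta_X(V_i)|$ is always at least $2(p(\tau)-1)$, and is at least $2p(\tau)$ when $\tau<d(q,Z)$. Its integral is therefore at least $\operatorname{mst}(Z)+2d(q,Z)$.

Now take an edge $uv$ of length $\lambda$. Put $d_u=d(u,Z)$, $d_v=d(v,Z)$ and $\theta=(d_u+d_v+\lambda)/2$, so that $\theta\geqslant\max\{d_u,d_v\}$. For $\tau\geqslant\theta$, the nodes $u$ and $v$ lie in the same set $V_i$. For $\tau<d_u$ the node $u$ lies in none of these sets, and similarly for $v$. The edge thus contributes at most $(\theta-d_u)+(\theta-d_v)=\lambda$ to the integral. □

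A *skeleton* on a set $U\subseteq V$ consists of

- a tree with node set $U$, whose edges are called *links*;
- for each $t\in U$, a walk $P_t$ in $G$ starting at $t$, called the *stem* of $t$;
- for each link $f$ and each end $t$ of $f$, an initial segment $P_{t,f}$ of $P_t$.

Walks without edges are allowed. Let $\ell(t)$ and $\ell(t,f)$ be the costs of $P_t$ and $P_{t,f}$. For a link $f=st$, the edge between the last nodes of $P_{s,f}$ and $P_{t,f}$ is the *middle edge* of $f$, and its cost is denoted by $\mu(f)$. The *weight* of the skeleton is

$$\omega=\sum_f\mu(f)+\frac12\sum_{t\in U}\Big(\ell(t)+\sum_{f\ni t}\ell(t,f)\Big). \tag{2.1}$$

**Lemma 2.2.** *Let $H$ be a connected network, $U$ a nonempty set of its nodes, and $q$ one of its nodes. There are a skeleton on $U$, of weight $\omega$, and a node $t\in U$ whose stem ends at $q$, such that*

$$\omega+\ell(t)\leqslant a(H)+\tfrac32\,b(H).$$

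**Proof.** We call $t$ the distinguished node and use induction on the number of bridges. Let $X$ be the 2-edge connected component of $H$ containing $q$.

Consider a bridge $uv$, with $v$ in $X$, whose side away from $X$ meets $U$. Apply the induction hypothesis to that side, with $u$ in the role of $q$, and extend the distinguished stem by $uv$. The extension increases $\omega+\ell(t)$ by $\frac32c(u,v)$. In addition, for each node of $U$ in $X$, take the skeleton consisting of that node alone.

This gives $m\geqslant1$ skeletons whose node sets partition $U$. Let the $i$th have weight $\omega_i$ and distinguished node $t_i$, with a stem of cost $\ell_i$ ending at a node $v_i$ of $X$. Then

$$\sum_{i=1}^m(\omega_i+\ell_i)\leqslant a(H)-c(X)+\tfrac32\,b(H). \tag{2.2}$$

For each $i$, attach a new node $z_i$ to $v_i$ by two parallel edges of length $\ell_i/2$. The enlarged graph $X$ is 2-edge connected. Apply Lemma 2.1 to it with $Z=\{z_1,\dots,z_m\}$. By the triangle inequality, we obtain a tree $S$ on $\{1,\dots,m\}$ and an index $j$ with

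$$\sum_{ii'\in S}\Big(c(v_i,v_{i'})+\frac{\ell_i+\ell_{i'}}2\Big)+2c(v_j,q)+\ell_j\leqslant c(X)+\sum_{i=1}^m\ell_i. \tag{2.3}$$

For each $ii'\in S$ add the link $t_it_{i'}$, taking as its segments the whole current stems of $t_i$ and $t_{i'}$. Then extend the stem of $t_j$ by the edge $v_jq$. The result is a skeleton on $U$ with

$$\omega+\ell(t_j)=\sum_{i=1}^m\omega_i+\sum_{ii'\in S}\Big(c(v_i,v_{i'})+\frac{\ell_i+\ell_{i'}}2\Big)+\tfrac32c(v_j,q)+\ell_j .$$

The lemma follows from (2.2) and (2.3). If $H$ has no bridge, this argument makes no use of the induction hypothesis, so it also covers the initial case. □

## 3. Steiner trees

We use a variant of the local search of Traub and Zenklusen [22], which builds on the witness trees of Byrka et al. [8] and the harmonic potential of Goemans et al. [12]. Those papers measure the output against a Steiner tree or its relaxation, and Robins and Zelikovsky [21] also take the minimum spanning tree on $R$ into account. Here the comparison is with a skeleton, which gives different factors for cycles and bridges.

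A *routed forest* $Q$ is a forest of links on $R$, together with a *route* for each link $st$, that is, a subset of $E$ containing an $st$-path. Let $n_Q(e)$ be the number of routes containing $e$. The *potential* of $Q$ is

$$\Phi(Q)=\sum_{e\in E}c(e)\,h(n_Q(e)),$$

where $h(n)=1+\frac12+\dots+\frac1n$ and $h(0)=0$. The function $h$ is increasing and subadditive, and $h(n)\leqslant(n+1)/2$.

Call $Q$ *$k$-small* if it has at most $k$ links and each route has at most $2k+1$ edges. There are $|V|^{O(k^2)}$ such routed forests. The next lemma splits a skeleton into small pieces, using the idea of cutting a tree at periodic depths [5].

**Lemma 3.1.** *Let $g\geqslant1$ be an integer and $k=3^g$. The links of a skeleton on $R$ of weight $\omega$ can be partitioned and routed so as to form $k$-small routed forests $Q_1,\dots,Q_m$ with*

$$\sum_{i=1}^m\Phi(Q_i)\leqslant\Big(1+\frac1g\Big)\omega .$$

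**Proof.** Define a graph $\Gamma$ whose nodes are the links. For each terminal $t$, order the links at $t$ by nondecreasing number of edges of $P_{t,f}$. Join each of these links $f$ to its successor, if it has one, by an edge of *price* $\frac12\ell(t,f)$.

The graph $\Gamma$ is connected. It has $|R|-1$ nodes and $2(|R|-1)-|R|=|R|-2$ edges, so it is a tree. Its degrees are at most four, and by (2.1) its total price is at most $\omega$.

Root $\Gamma$ at a node of degree at most one. Divide its edges into $g$ classes according to their depth modulo $g$, and delete a class of price at most $\omega/g$. Each remaining component has at most $g$ levels, hence at most $k$ nodes. These components are the sets $Q_i$.

Fix a component $Q$ and a terminal $t$ incident with one of its links. Let $f_1,\dots,f_j$ be the links of $Q$ at $t$, in the above order. Let $u_i$ be the last node of $P_{t,f_i}$ and $\lambda_i=\ell(t,f_i)$, with $u_0=t$ and $\lambda_0=0$. Then $c(u_{i-1},u_i)\leqslant\lambda_i-\lambda_{i-1}$. Replace $P_{t,f_i}$ by the walk $u_0u_1\dots u_i$. The route of a link consists of the walks so obtained at its two ends and of its middle edge. It has at most $2k+1$ edges.

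The step $u_{i-1}u_i$ is used by $j-i+1$ of the walks at $t$. By subadditivity, $\Phi(Q)$ is at most the cost of the middle edges of $Q$ plus, for each such terminal $t$, the amount

$$\sum_{i=1}^j(\lambda_i-\lambda_{i-1})\,h(j-i+1)\leqslant\frac12\lambda_j+\frac12\sum_{i=1}^j\lambda_i .$$

If $f_j$ is the last of all links at $t$, then $\frac12\lambda_j\leqslant\frac12\ell(t)$. Otherwise the edge of $\Gamma$ from $f_j$ to its successor at $t$ was deleted, and $\frac12\lambda_j$ is its price. Each stem and each deleted edge is charged in this way at most once. Summing over $Q$ and $t$ gives at most $\omega+\omega/g$. □

Let $W$ be a routed spanning tree on $R$. The *share* $\sigma(f)$ of a link $f\in W$ is the sum of $c(e)/n_W(e)$ over the edges $e$ of its route. Thus $\sigma(W)$ is the cost of the union of the routes.

To *insert* a routed forest $Q$ into $W$, start from $Q$ and scan the links of $W$ by nondecreasing share. Keep a link, with its route, if it creates no cycle. This produces a routed spanning tree $W'$. Let $D(Q)$ be the set of rejected links.

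**Lemma 3.2.**

(i) $\Phi(W')\leqslant\Phi(W)-\sigma(D(Q))+\Phi(Q)$.

(ii) *If $Q_1,\dots,Q_m$ partition a spanning tree on $R$, then $\sum_i\sigma(D(Q_i))\geqslant\sigma(W)$.*

**Proof.** Since $h(n)-h(n-j)\geqslant j/n$ for $1\leqslant j\leqslant n$, removing $D(Q)$ lowers the potential by at least $\sigma(D(Q))$. By subadditivity, adding $Q$ raises it by at most $\Phi(Q)$. This proves (i).

Let $\rho$ be the rank function of the graphic matroid on the pairs of terminals, and let $W_\tau=\{f\in W:\sigma(f)\leqslant\tau\}$. The insertion rejects $|Q|$ links, of which $|Q|+|W_\tau|-\rho(Q\cup W_\tau)$ belong to $W_\tau$. Hence

$$|D(Q)\setminus W_\tau|=\rho(Q\cup W_\tau)-\rho(W_\tau).$$

As $\rho$ is submodular and $\bigcup_iQ_i$ is a spanning tree,

$$\sum_i|D(Q_i)\setminus W_\tau|\geqslant|R|-1-\rho(W_\tau)=|W\setminus W_\tau| .$$

Integration over $\tau\geqslant0$ yields (ii). □

**Theorem 3.3.** *For every fixed $\varepsilon>0$, one can find in polynomial time a tree $T$ containing $R$ such that*

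$$c(T)\leqslant(1+\varepsilon)\big(a(H)+\tfrac32\,b(H)\big)$$

*for every connected network $H$ containing $R$.*

**Proof.** Choose an integer $g$ and a rational $\eta\in(0,1)$ with $(1+1/g)/(1-\eta)\leqslant1+\varepsilon$, and let $k=3^g$. Start with any spanning tree $W$ on $R$, each link being routed on the direct edge. As long as some $k$-small routed forest $Q$ satisfies

$$\sigma(D(Q))-\Phi(Q)>\frac{\eta}{|R|}\,\sigma(W), \tag{3.1}$$

insert it into $W$. This condition can be tested by enumeration.

We have $\Phi(W)\leqslant|R|\,\sigma(W)$. By Lemma 3.2(i), each insertion therefore multiplies the potential by at most $1-\eta/|R|^2$. The initial potential is at most $|R|\max_ec(e)$, a positive potential is at least 1, and (3.1) fails when the potential is 0. So the number of insertions is polynomial.

Let $W$ be the final tree, and let $T$ be a tree containing $R$ in the union of its routes. Given $H$, take the skeleton of Lemma 2.2 with $U=R$, and split it into $Q_1,\dots,Q_m$ by Lemma 3.1. Here $m<|R|$, and no $Q_i$ satisfies (3.1). By Lemma 3.2(ii),

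$$\sigma(W)\leqslant\sum_{i=1}^m\Phi(Q_i)+\eta\,\sigma(W)\leqslant\Big(1+\frac1g\Big)\big(a(H)+\tfrac32b(H)\big)+\eta\,\sigma(W).$$

Since $c(T)\leqslant\sigma(W)$, the theorem follows. □

## 4. Approximation of survivable networks

Call a pair $s,t$ *special* if $r(s,t)=2$. Let $\mathcal P$ be the set of vectors $x\in\mathbb{R}_+^E$ such that $x(\delta(S))\geqslant2$ whenever $S$ separates a special pair. In a network that connects every special pair, a bridge is *critical* if its removal disconnects such a pair.

For a node set $O$ of even cardinality, an *$O$-join* is an edge set whose nodes of odd degree are exactly those of $O$. We need the following result.

**Theorem 4.1** (Edmonds and Johnson [9]). *In a connected multigraph with nonnegative costs, a cheapest $O$-join can be found in polynomial time. Its cost is at most that of any vector $z\geqslant0$ such that $z(\delta(S))\geqslant1$ whenever $|S\cap O|$ is odd.*

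The coefficients $\frac13$ in the next proof come from the analysis of Christofides' heuristic for paths [1,16]. A similar vector is applied to pruned trees in [4], and covering two thirds of the edges by cycles is a classical step in the construction of cycle covers [3]. We allow arbitrary penalties on the bridges that remain, so that the step can be repeated.

**Lemma 4.2.** *Let $M$ be a network connecting every special pair, $A$ its set of critical bridges, and $\pi\in\mathbb{Q}_+^A$. One can find in polynomial time a set $N\subseteq E$ such that the set $A'$ of critical bridges of $M+N$ is contained in $A$ and*

$$c(N)+\pi(A')\leqslant\tfrac13\,cx+\tfrac13\,\pi(A)\qquad\text{for all }x\in\mathcal P .$$

**Proof.** Take the edges of $G$ with costs $c$, together with a separate copy of $A$ with costs $\pi$. Contract each component of $(V,M\setminus A)$. Let $O$ be the set of nodes of the contracted graph that have odd degree in $A$, and let $J$ be a cheapest $O$-join.

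For $x\in\mathcal P$, let $z$ be equal to $x/3$ on the edges of $G$ and to $1/3$ on the copy of $A$. If $|S\cap O|$ is odd, then $\delta(S)$ contains an odd number of edges of $A$. If it contains at least three, then $z(\delta(S))\geqslant1$.

Otherwise $\delta(S)$ contains a single edge $e$ of $M$, and $e$ is critical. Some special pair is joined by a path of $M$ through $e$. This path crosses the cut exactly once, so $S$ separates the pair, and $z(\delta(S))\geqslant\frac23+\frac13$. By Theorem 4.1, $J$ costs at most $\frac13cx+\frac13\pi(A)$.

Let $B$ be the part of $J$ in the copy of $A$, and let $N=J\setminus B$. All degrees of $(A\setminus B)+N$ in the contracted graph are even, so each edge of $A\setminus B$ lies on a cycle of $(A\setminus B)+N$. As the contracted sets are connected in $M\setminus A$, such an edge also lies on a cycle of $M+N$. Finally, $M$ already connects the special pairs, so every critical bridge of $M+N$ is a critical bridge of $M$. Hence $A'\subseteq B$. □

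Let $T$ be a network that connects every pair with positive requirement. We complete it in two ways.

*One round.* Apply Lemma 4.2 to $T$ with $\pi=c$. Add $N$ and a second copy of each edge of $A'$. The resulting network $H_1$ has no critical bridge, so it is survivable by Menger's theorem. For all $x\in\mathcal P$,

$$c(H_1)\leqslant\tfrac43\,c(T)+\tfrac13\,cx. \tag{4.1}$$

*Two rounds.* Apply Lemma 4.2 to $T$ with $\pi=c/3$. This gives

$$c(N)+\tfrac13c(A')\leqslant\tfrac13cx+\tfrac19c(T).$$

Then complete $T+N$ by one round, at an additional cost of at most $\frac13cx+\frac13c(A')$. The resulting network $H_2$ is survivable, and for all $x\in\mathcal P$,

$$c(H_2)\leqslant\tfrac{10}9\,c(T)+\tfrac23\,cx. \tag{4.2}$$

Now suppose that the requirements are unitary, and let $T$ be the tree of Theorem 3.3. Let $H^*$ be an optimal network. All terminals lie in one component of $H^*$, so we may assume that $H^*$ is connected. Put $a=a(H^*)$ and $b=b(H^*)$.

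Two edge-disjoint paths with the same ends use no bridge. Hence the multiplicities of the edges of $H^*$ that are not bridges form a vector $x\in\mathcal P$ with $cx=a$. From (4.1), (4.2) and Theorem 3.3 we get

$$\min\{c(H_1),c(H_2)\}\leqslant\tfrac14c(H_1)+\tfrac34c(H_2)\leqslant\tfrac76\,c(T)+\tfrac7{12}\,a\leqslant\tfrac74(1+\varepsilon)(a+b).$$

After rescaling $\varepsilon$, this proves our main result.

**Theorem 4.3.** *For every fixed $\varepsilon>0$, the survivable network design problem with multiple edges and unitary requirements in $\{0,1,2\}$ has a deterministic polynomial time $(7/4+\varepsilon)$-approximation algorithm.*

For metric costs, the shortcutting argument of Frederickson and JáJá [10] removes the multiple edges.

**Corollary 4.4.** *Let $G$ be complete with costs satisfying the triangle inequality. Let the requirements be given by (1.1), with at least three nodes of type 2. Then the ratio $7/4+\varepsilon$ also holds when each edge may be used only once, whether the paths are required to be edge-disjoint or internally node-disjoint.*

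**Proof.** In the network of Theorem 4.3, the nodes of type 2 lie in one 2-edge connected component $X$. Outside $X$, keep only a forest that attaches the other terminals to $X$.

While $X$ has a cut node $v$, replace two edges $uv$ and $vw$ from different blocks by $uw$. This lowers the number of edges and does not raise the cost. A cut changes in size only if it contains both $uv$ and $vw$. Such a cut had at least two edges in each of the two blocks and loses two, so $X$ stays 2-edge connected.

In the end $X$ is 2-node connected with at least three nodes, and it remains so when parallel copies are deleted. The network is then feasible for both versions. Their optimal values are at least $c(H^*)$. □

Unitarity was used only to bound the cost of $T$. Without it, one may take the forest of Goemans and Williamson [13]. Its cost is at most $2cy$ for every $y\geqslant0$ that has value at least 1 on each cut separating a pair with positive requirement. Giving the value 1 to the bridges of $H^*$ and $\frac12$ to its other edges shows that $c(T)\leqslant a+2b$. For requirements in $\{0,2\}$ we may assume $b=0$, and (4.1) gives the ratio $5/3$. For arbitrary requirements in $\{0,1,2\}$, (4.2) gives the bound $(16a+20b)/9$, which is below $2(a+b)$ only when $b<a$.

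Thus we do not improve the ratio 2 for all nonunitary instances. Nor do we improve it for higher requirements, or for general costs without multiple edges. In the nonunitary case it would suffice, by (4.2), to find in polynomial time a Steiner forest of cost at most $a+\beta b$ for some constant $\beta<9/5$.
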